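# The Stochastic Complexity of Latent Class Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Normalized Maximum Likelihood (NML) code length of the Naive Bayes model can be computed efficiently when the class labels are part of the data. With a latent class variable the model is a finite mixture, and its NML is customarily replaced by that of a labeled data set. We evaluate the normalizing sum of the mixture itself. Consider $K$ classes and $m$ attributes, each with a bounded number of values. If $m$ is at least a constant times $\log(2K/\varepsilon)$, then for every sample size $N\ge K$ this sum equals the labeled sum divided by $K!$, up to a factor $e^{\pm\varepsilon}$. In the same range, the stochastic complexity can be computed to within $\varepsilon$ in polynomial time, outside a set of data of NML probability at most $\varepsilon$. We also find where the reduction to labeled data breaks down. For $r$-valued attributes, with $m\to\infty$, $(\log K)/m\to\kappa<\log r$ and $N/K\to\infty$, we determine the logarithm of the sum up to $o(1)$ per parameter. The labeled formula is correct to this accuracy exactly when $\kappa$ is at most an explicit mutual information. For binary attributes the threshold is $(e/2)^m$ classes.

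## 1 INTRODUCTION

The Minimum Description Length (MDL) principle judges a model class by how well it compresses the data. The code length used for this purpose, the *stochastic complexity*, comes from the *Normalized Maximum Likelihood (NML)* distribution (Shtarkov, 1987; Rissanen, 1996). Its normalizing term is a sum over all data sets of the given size, so using the principle depends on evaluating that sum.

Kontkanen, Buntine, Myllymäki, Rissanen, and Tirri (2003) showed how to do this for the Naive Bayes model, and faster algorithms followed (Kontkanen & Myllymäki, 2007; Mononen & Myllymäki, 2007). Their main intended application was clustering, and they remarked that the class variable may be latent. Their formula, however, sums over data in which the labels are present. Without the labels, the maximum likelihood has no closed form, the parameters are not identifiable, and the Fisher information is singular on part of the parameter space. NML methods for mixtures have therefore encoded a labeling together with the data (Kontkanen, Myllymäki, Buntine, Rissanen, & Tirri, 2005; Hirai & Yamanishi, 2013; Yamanishi, Wu, Sugawara, & Okada, 2019).

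Results on the mixture itself mostly concern other quantities. Its dimension was studied by Geiger, Heckerman, and Meek (1996), and determined for binary attributes by Catalisano, Geramita, and Gimigliano (2011). Rusakov and Geiger (2002) and Yamazaki and Watanabe (2003) analyzed its Bayesian marginal likelihood. The minimax expansions of Rissanen (1996) and Takeuchi and Barron (2024) hold the model fixed and assume a nonsingular Fisher information. We know of no earlier evaluation of the NML sum of the latent class model with a vanishing error.

This paper gives such an evaluation, uniformly in the sample size, when the number of attributes is at least logarithmic in the number of classes. The answer is the labeled sum divided by $K!$. A correction by $K!$ is familiar from approximations of the marginal likelihood (Chickering & Heckerman, 1997). What needs proof is that nothing else is lost, although the sum includes all singular configurations and although a large sample contains many rows that cannot be classified. With sufficiently many classes something else is lost, and we determine the threshold and the size of the loss.

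Section 2 states the results and develops two tools. Section 3 treats a moderate number of classes and gives the algorithm. Section 4 treats exponentially many classes, and Section 5 concludes.

## 2 STOCHASTIC COMPLEXITY WITH A LATENT CLASS VARIABLE

### 2.1 DEFINITIONS AND MAIN RESULTS

A data matrix $\mathbf x=(x_1,\dots,x_N)$ has rows in $\mathcal X=\prod_{i=1}^m[r_i]$, where $2\le r_i\le r$. A label vector is $\mathbf c\in[K]^N$. A parameter $\theta$ consists of mixture weights $w_1,\dots,w_K$ and product distributions $p_1,\dots,p_K$ on $\mathcal X$. Put

$$P_\theta(\mathbf x,\mathbf c)=\prod_j w_{c_j}p_{c_j}(x_j),\qquad P_\theta(\mathbf x)=\sum_{\mathbf c}P_\theta(\mathbf x,\mathbf c).$$

Let $\hat P(\mathbf x,\mathbf c)$ and $\hat P(\mathbf x)$ be their maxima over $\theta$. As in Kontkanen et al. (2003), a *regret* is a normalizing sum without the logarithm. The labeled and the latent regret are

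$$R_T=\sum_{\mathbf x,\mathbf c}\hat P(\mathbf x,\mathbf c),\qquad R_L=\sum_{\mathbf x}\hat P(\mathbf x).$$

The NML distribution of the latent class model is $\hat P(\mathbf x)/R_L$, and the stochastic complexity $SC(\mathbf x)$ is its negative logarithm. Logarithms are natural.

Let $R^1_{r,h}$ be the regret of one $r$-valued variable with $h$ observations. For $\mathbf h=(h_1,\dots,h_K)$ with sum $N$, put $M(\mathbf h)=N!\prod_k (h_k/N)^{h_k}/h_k!$. The formula of Kontkanen et al. (2003) is

$$R_T=\sum_{\mathbf h}M(\mathbf h)\prod_kG_{h_k},\qquad G_h=\prod_iR^1_{r_i,h}.\tag{1}$$

This is a $K$-fold convolution, so it can be evaluated in polynomial time. We assume $K\le N$ and write $n=N/K$. Larger $K$ gives the same $\hat P(\mathbf x)$ as $K=N$, since every empirical distribution is a mixture of $N$ point masses.

**Theorem 1.** *There are constants $C,c>0$, depending only on $r$, such that the following holds whenever $K\le N$ and $\varepsilon:=CK^3e^{-cm}\le1$.*

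*(a) $\ |\log R_L-\log(R_T/K!)|\le\varepsilon$.*

*(b) A deterministic algorithm, running in time polynomial in $m$ and $N$, computes $SC(\mathbf x)$ to within $\varepsilon$ for all $\mathbf x$ outside a set of NML probability at most $\varepsilon$.*

For the second result let all $r_i=r$, so that the number of parameters is $d=K-1+Km(r-1)$. Let $J$ be the Dirichlet$(\frac12,\dots,\frac12)$ law on distributions $q$ on $[r]$. Put $\xi(q)=\log r-H(q)$, where $H$ is entropy, and define

$$\Gamma_r=\frac{\sqrt\pi}{2^{(r-1)/2}\Gamma(r/2)},\qquad I_r=E_J\,\xi,\qquad \Psi(t)=\sup_{s\ge0}\big(st-\log E_J\,e^{s\xi}\big).$$

On $(-\infty,\log r)$ the function $\Psi$ is finite, nondecreasing and convex, hence continuous. It vanishes exactly for $t\le I_r$.

**Theorem 2.** *Let all attributes have $r$ values, with $r$ fixed. Suppose that $m\to\infty$, that $(\log K)/m\to\kappa\in[0,\log r)$, and that $N/K\to\infty$ at any rate. Then*

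$$\log R_L=\log\frac{R_T}{K!}-Km\,\Psi(\kappa)+o(Km),$$

*and explicitly*

$$\log R_L=\frac d2\log\frac NK+Km\big(\log\Gamma_r-\kappa-\Psi(\kappa)+o(1)\big).$$

Thus $R_T/K!$ is accurate to $o(1)$ per parameter if and only if $\kappa\le I_r$. The number $I_r$ is the mutual information between $q\sim J$ and one observation from $q$. With $\psi$ the digamma function, $I_r=\log r-\psi(r/2+1)+\psi(3/2)$. In particular $I_2=1-\log2$.

### 2.2 THE ONE-DIMENSIONAL CASE

Write $\hat p$ for the maximum likelihood of a single product distribution, and $D$ for Kullback–Leibler divergence. The function $\omega(f)=f^fe^{-f}/f!$ is decreasing, and $\omega(f)\sim(2\pi f)^{-1/2}$. Note that $M(\mathbf h)=\prod_k\omega(h_k)/\omega(N)$. We use the known estimate (Xie & Barron, 2000; Szpankowski, 2001)

$$R^1_{r,h}\sim\Gamma_r\,h^{(r-1)/2}\qquad(h\to\infty).\tag{2}$$

The positive constants $C,c$ may change from line to line. Until Section 4 they depend only on $r$.

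**Lemma 1.** *Let $y\in[r]^h$, $h\ge1$, have the law $\hat p(y)/R^1_{r,h}$, and let $f=(f_1,\dots,f_r)$ be its counts. There are $\alpha>0$ and $\rho<1$, independent of $h$, such that:*

*(a) The law of $f/h$ converges weakly to $J$.*

*(b) $\Pr(f_v\le t)\le C\sqrt{(t+1)/(h+1)}$ for $t\ge0$.*

*(c) If $h\ge2$, then $\Pr(y_1=y_2)\ge1/r+4\alpha$.*

*(d) $\sum_y\hat p(yz)\le\rho\,R^1_{r,h}\,\hat p(z)$ for every nonempty string $z$.*

*Proof.* The counts $f$ have probability $\prod_v\omega(f_v)/(\omega(h)R^1_{r,h})$. By (2), on compact subsets of the open simplex these probabilities form Riemann sums for the density of $J$. This gives (a).

For $j\le h/2$,

$$\Pr(f_v=j)=\frac{\omega(j)\,\omega(h-j)R^1_{r-1,h-j}}{\omega(h)R^1_{r,h}}\le\frac C{\sqrt{(j+1)(h+1)}}.$$

Summing gives (b), which is trivial for $t>h/2$.

For (c), condition on the other entries, with counts $g_v$, and put $a_v=(g_v+1)^{g_v+1}/g_v^{g_v}$. A pair $(u,v)$ with $u\ne v$ has weight $a_ua_v$. The pair $(v,v)$ has weight greater than $a_v^2$, by strict convexity of $g\log g$. So the probability of agreement exceeds $\sum a_v^2/(\sum a_v)^2\ge1/r$ for every $h$. By (a), it tends to $E_J\sum_vq(v)^2=3/(r+2)>1/r$. The gap is therefore uniform in $h$.

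For (d), let $q$ and $q'$ be the empirical distributions of $y$ and $z$. Pinsker's inequality gives

$$\frac{\hat p(yz)}{\hat p(y)\hat p(z)}\le\max_pe^{-D(q\|p)-D(q'\|p)}\le e^{-(q(1)-q'(1))^2}\le1-\tfrac12\big(q(1)-q'(1)\big)^2.$$

The expectation over $y$ is at most $1-\frac12\operatorname{Var}q(1)$. This variance is positive for every $h$ and has a positive limit. ∎

Take $\alpha$ rational, and choose $\alpha$ and $\rho$ to work for all alphabet sizes up to $r$. Multiplying (d) over the attributes gives, for $h,h'\ge1$ and $\mathbf z\in\mathcal X^{h'}$,

$$\sum_{\mathbf y\in\mathcal X^h}\hat p(\mathbf y,\mathbf z)\le\rho^mG_h\,\hat p(\mathbf z),\qquad G_{h+h'}\le\rho^mG_hG_{h'}.\tag{3}$$

### 2.3 RECOVERING THE SUFFICIENT STATISTICS

Both lower bounds rest on one observation: the counts of the labeled data can be recovered accurately even when the labels cannot.

A *table* is a nonnegative real array $F=(f_{kiv})$ for which $h_k=\sum_vf_{kiv}$ does not depend on $i$. Its *total* is $\sum_kh_k$. It defines a parameter $\theta(F)$, with weights proportional to $h_k$ and marginals $f_{kiv}/h_k$. The table of $(\mathbf x,\mathbf c)$ counts the rows of class $k$ in which attribute $i$ has value $v$.

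Let $F$ be that table, and let $\tilde F$ have total $N$ and all $\tilde h_k>0$. Put $\mathrm{kl}(a,b)=a\log(a/b)-a+b\ge0$. Then

$$\Delta:=\log\frac{\hat P(\mathbf x,\mathbf c)}{P_{\theta(\tilde F)}(\mathbf x,\mathbf c)}=\sum_{k,i,v}\mathrm{kl}(f_{kiv},\tilde f_{kiv})-(m-1)\sum_k\mathrm{kl}(h_k,\tilde h_k)\le\sum_{k,i,v}\frac{(f_{kiv}-\tilde f_{kiv})^2}{\tilde f_{kiv}},\tag{4}$$

where $0/0=0$.

A *variant* of a product distribution is obtained by replacing one marginal by a point mass. Every product distribution is an average of its variants. Norms are Euclidean unless marked otherwise.

**Lemma 2.** *Let $\mathcal F$ be a nonempty compact convex set of tables of total at most $N$, and let $A_1,\dots,A_K\subseteq\mathcal X$. Suppose that, for every $F\in\mathcal F$ with $h_l>0$ and under every variant of its component $p_l$, the event $1\{x\in A_k\}\ne1\{k=l\}$ has probability at most $\epsilon_{kl}$. Suppose that all row and column sums of $(\epsilon_{kl})$ are at most $\epsilon\le1/(4m\sqrt r)$.*

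*Then there is a map $\mathbf x\mapsto\tilde F\in\mathcal F$ with this property. If $\mathbf c$ is fixed and $\mathbf x$ is uniform among the matrices for which $(\mathbf x,\mathbf c)$ has a given table $F\in\mathcal F$, then*

$$E\|\tilde F-F\|^2\le8mN\epsilon.$$

The estimator classifies the rows and then corrects the bias, as three-step methods for latent classes do (Bolck, Croon, & Hagenaars, 2004). The variance calculation follows the one for Latin hypercube sampling (Owen, 1997).

*Proof.* Let $\chi(x)$ be the indicator vector of the $m$ attribute–value pairs in the row $x$. Define

$$Y_k=\sum_j1\{x_j\in A_k\}\chi(x_j),\qquad u_{kl}(x)=\big(1\{x\in A_k\}-1\{k=l\}\big)\chi(x),$$

and $\Phi_k(F)=\sum_lh_lE_{p_l}u_{kl}$. Then $Y_k-F_k=\sum_ju_{kc_j}(x_j)$. Each row of class $l$ has law $p_l$, so $EY=F+\Phi(F)$.

*Variance.* Different classes are independent. Within a class of size $h\ge2$, the columns are independent uniform permutations of fixed multisets. For one attribute and two distinct rows, conditional expectation from one row to the other has eigenvalue $1$ on constants and $-1/(h-1)$ on functions of mean zero. Taking tensor products, the correlation between the values of any function at two distinct rows is at most $1/(h-1)$. The variance of its sum over the class is thus at most $2h$ times its variance at one row. Hence

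$$E\|Y-F-\Phi(F)\|^2\le2mN\epsilon.\tag{5}$$

*Bias.* On the interior of a segment in $\mathcal F$, each $h_l$ is either positive or identically zero. Let $E_l^{iv}$ denote expectation under the variant of $p_l$ with attribute $i$ set to $v$. Differentiation along the segment gives

$$\dot\Phi_k=\sum_l\Big((1-m)\dot h_l\,E_{p_l}u_{kl}+\sum_{i,v}\dot f_{liv}\,E_l^{iv}u_{kl}\Big).$$

Each expectation has norm at most $\sqrt m\,\epsilon_{kl}$, and $m|\dot h_l|\le\|\dot F_l\|_1\le\sqrt{mr}\,\|\dot F_l\|$. So $\|\dot\Phi_k\|\le2m\sqrt r\sum_l\epsilon_{kl}\|\dot F_l\|$. By Schur's test, $(\epsilon_{kl})$ has operator norm at most $\epsilon$. Therefore the continuous map $\Phi$ is $\frac12$-Lipschitz on $\mathcal F$.

Let $\Pi$ be the projection onto $\mathcal F$. Define $\tilde F$ as the fixed point of the contraction $F'\mapsto\Pi(Y-\Phi(F'))$. Since $\Pi F=F$,

$$\|\tilde F-F\|\le\|Y-F-\Phi(F)\|+\tfrac12\|\tilde F-F\|.$$

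The claim now follows from (5). ∎

## 3 COMPUTING THE NML: MODERATELY MANY CLASSES

This section proves Theorem 1. By taking its constant $C$ large and $c$ small, we may assume that $m$ is large and that each error term of the form $K^3m^{O(1)}e^{-c'm}$ below is small.

### 3.1 CLASS SIZES

The labeled maximum likelihood depends on $\mathbf c$ only through the partition $\pi$ of $[N]$ that it induces:

$$\hat P(\mathbf x,\pi)=\prod_{B\in\pi}(|B|/N)^{|B|}\,\hat p(\mathbf x_B).$$

Let $U_j$ be the sum of this over all $\mathbf x$ and all $\pi$ with $j$ blocks. With $g(h)=\omega(h)G_h$, the number $j!\,\omega(N)U_j$ is the sum of $\prod_kg(h_k)$ over the compositions of $N$ into $j$ positive parts.

If $j<K\le N$, a largest part $h$ is at least $2$, and (3) gives $g(h)\le e\rho^mg(h-1)g(1)$. Moving one unit from it into a new last part is an at most $j$-to-one map. So $U_j\le eK^2\rho^mU_{j+1}$. Since $R_T/K!=\sum_{j\le K}U_j/(K-j)!$, we get

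$$U_K\le\frac{R_T}{K!}\le\sum_{j\le K}U_j\le(1+2eK^2\rho^m)\,U_K.\tag{6}$$

Let $Q$ be the distribution proportional to $\hat P(\mathbf x,\mathbf c)$ on the pairs with no empty class. Given $\mathbf c$, the $Km$ columns of the classes are independent and have the laws of Lemma 1. We claim that, for some $\beta=\beta(r)>0$,

$$Q\big(\min_kh_k<\beta n\big)\le K^2e^{-m}.\tag{7}$$

Suppose that $1\le h_k<\beta n$, and let $h_l\ge n$ be a largest part. Move $\lfloor(h_k+h_l)/4\rfloor$ units from $l$ to $k$. For given $k,l$ this map is injective, and it multiplies $(h_k+1)(h_l+1)$ by at least $1/(16\beta)$. By (2), $g(h)$ is within a factor $C^m$ of $(h+1)^a$, where $a=\frac12(\sum_i(r_i-1)-1)\ge m/4$. The old weight is therefore at most $C^{4m}(16\beta)^{m/4}$ times the new one. For small $\beta$ this factor is at most $e^{-m}$, which proves (7).

### 3.2 THE UPPER BOUND

We have

$$P_\theta(\mathbf x)=\sum_\pi\sum_\sigma\prod_{B\in\pi}w_{\sigma(B)}^{|B|}\,p_{\sigma(B)}(\mathbf x_B),$$

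where $\sigma$ runs over the injections from $\pi$ to $[K]$. We show that the inner sum usually contributes little more than one copy of $\hat P(\mathbf x,\pi)$.

Fix $\mathbf x$, $\pi$ and $\theta$. For distinct blocks put

$$\lambda(B,B')=\left(\frac{\hat p(\mathbf x_{B\cup B'})}{\hat p(\mathbf x_B)\,\hat p(\mathbf x_{B'})}\right)^{1/2}\le1,\qquad\lambda_B=\sum_{B'\ne B}\lambda(B,B').$$

Let $\ell_k(B)=p_k(\mathbf x_B)/\hat p(\mathbf x_B)\le1$. Assign to each label $k$ a *home*, namely a block that maximizes $\ell_k$. If its home is $B'\ne B$, then $\ell_k(B)\le\sqrt{\ell_k(B)\ell_k(B')}\le\lambda_B$.

Group the injections by the set $S$ of blocks that receive a label whose home is elsewhere, and by $\sigma|_S$. For each $S$ there are at most $K^{|S|}$ groups. Within a group, put $W_B=w_{\sigma(B)}$ for $B\in S$. For $B\notin S$, let $W_B$ be the total weight of the labels outside $\sigma(S)$ whose home is $B$. Since $\sum_BW_B\le1$, the group contributes at most

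$$\prod_{B\in S}\lambda_B\prod_{B\in\pi}W_B^{|B|}\,\hat p(\mathbf x_B)\le\hat P(\mathbf x,\pi)\prod_{B\in S}\lambda_B.$$

This bound does not involve $\theta$, so

$$\hat P(\mathbf x)\le\sum_{|\pi|\le K}\hat P(\mathbf x,\pi)\prod_{B\in\pi}(1+K\lambda_B).\tag{8}$$

For fixed $\pi$, draw $\mathbf x$ in proportion to $\hat P(\mathbf x,\pi)$. The blocks are then independent. By (3) and Jensen's inequality, $E[\lambda(B,B')\mid\mathbf x_{B'}]\le\rho^{m/2}$.

Expand the product in (8). A term with $t$ factors $\lambda(B,B')$ corresponds to a loopless directed graph with $t$ arcs $B\to B'$ and out-degrees at most one. Delete one arc from each cycle, using $\lambda\le1$. The cycles are disjoint, so at least $t/2$ arcs remain. Integrating out one at a time the blocks with no incoming arc bounds the expectation of these factors by $\rho^{mt/4}$. The product in (8) therefore has mean at most $(1+K^2\rho^{m/4})^K$, and

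$$R_L\le\exp(K^3\rho^{m/4})\sum_{j\le K}U_j.\tag{9}$$

### 3.3 THE LOWER BOUND

For rows $x,z$, let $\mathrm{sim}(x,z)$ be the number of attributes on which they agree, minus $\sum_i1/r_i$. Call the rows *similar* if $\mathrm{sim}(x,z)\ge2\alpha m$. Put $\tau=e^{-\alpha^2m/4}$. We define an estimator $\tilde\theta(\mathbf x)$.

1. Scan the rows, selecting each row that is similar to no previously selected row. Stop when $K$ rows $z_1,\dots,z_K$ have been selected. Let $A_k$ be the set of elements of $\mathcal X$ similar to $z_k$.
2. Let $\mathcal F$ be the set of tables of total $N-K$ such that, whenever $h_l>0$,
$$E_{p_l}\mathrm{sim}(x,z_l)\ge3\alpha m,\qquad E_{p_l}\mathrm{sim}(x,z_k)\le\alpha m\quad(k\ne l).$$
Multiplied by $h_l$, these conditions are linear. So $\mathcal F$ is a polytope.
3. Apply Lemma 2 to the other $N-K$ rows. Add $z_k$ to class $k$ of the result, for each $k$, to get $\tilde F$. Return $\theta(\tilde F)$.

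If step 1 finds too few rows or $\mathcal F$ is empty, return the uniform distribution. Passing to a variant changes the mean similarity by at most $1$. So Hoeffding's inequality allows $\epsilon_{kl}=\tau^4$ in Lemma 2, and $\epsilon=K\tau^4$.

Draw $(\mathbf x,\mathbf c)$ from $Q$ and renumber the classes in order of first appearance. Each resulting pair has probability $\hat P(\mathbf x,\mathbf c)/U_K$. Hence, with $\Delta$ as in (4),

$$R_L\ge\sum_{\mathbf x}P_{\tilde\theta(\mathbf x)}(\mathbf x)\ge U_K\,E\,e^{-\Delta}.\tag{10}$$

Given $\mathbf c$, the similarity of two rows is a sum of $m$ independent terms, each in an interval of length one. Its mean is $0$ for rows in different classes, by symmetry. For rows in the same class the mean is at least $4\alpha m$, by Lemma 1(c). The same facts hold for the average similarity between one row and the other rows of a given class. We use four events.

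*(i) Step 1 selects the first row of each class.* Let $N_0=\min(N,\lceil Km/\beta\rceil)$. It suffices that every class occurs among the first $N_0$ rows, and that two of these rows are similar exactly when their labels agree. Given the class sizes, the labels under $Q$ are in uniformly random order. By (7) and Hoeffding's inequality, the failure probability is at most $K^2e^{-m}+Ke^{-m}+N_0^2e^{-8\alpha^2m}$.

For the remaining events, run steps 2 and 3 with the true first rows as $z_1,\dots,z_K$. On (i) this changes nothing.

*(ii) The table of the other rows lies in $\mathcal F$.* By Hoeffding's inequality, this fails with probability at most $K^2e^{-2\alpha^2m}$.

*(iii) $\|\tilde F-F\|^2\le N\tau^3$.* Given the labels, the first rows and the table, the other rows are uniformly arranged. By Lemma 2 and Markov's inequality, the probability that (ii) holds and (iii) fails is at most $8mK\tau$.

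*(iv) If $N>1/\tau$, every $f_{kiv}$ is at least $\tau N$.* By Lemma 1(b) and (7), this fails with probability at most $CKm\sqrt{K\tau}+K^2e^{-m}$.

Suppose that all four hold. If $N\le1/\tau$, then $\|\tilde F-F\|\le\tau$. Since the $f_{kiv}$ are integers, every term on the right of (4) is then at most $\tau$. If $N>1/\tau$, then $\|\tilde F-F\|\le N\tau^2$, so every $\tilde f_{kiv}$ is at least $\tau N/2$, and (4) gives $\Delta\le2\tau^2$. In both cases $\Delta\le Kmr\tau$.

The right side of (10) is therefore at least $(1-CK^3e^{-cm})U_K$. With (6) and (9), this proves Theorem 1(a).

### 3.4 THE ALGORITHM

The algorithm outputs

$$-\log P_{\tilde\theta(\mathbf x)}(\mathbf x)+\log(R_T/K!).$$

The second term comes from (1). For the first, each $A_k$ is a threshold on a number of agreements, so $\Phi$ can be evaluated by dynamic programming. Projection onto $\mathcal F$ is a convex quadratic program and takes polynomial time (Kozlov, Tarasov, & Khachiyan, 1980). Iterate the contraction $O(m+\log N)$ times, rounding to polynomially many bits before each projection. This gives a point of $\mathcal F$ within $\frac12\tau^{3/2}$ of the fixed point. Using it multiplies the failure bound in (iii) by at most four.

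By (6), (9) and (10), the NML expectation of the nonnegative variable $1-P_{\tilde\theta(\mathbf x)}(\mathbf x)/\hat P(\mathbf x)$ is

$$1-\frac1{R_L}\sum_{\mathbf x}P_{\tilde\theta(\mathbf x)}(\mathbf x)\le CK^3e^{-cm}.$$

So the variable exceeds $e^{-cm/2}$ with probability at most $CK^3e^{-cm/2}$. Adjusting the constants proves Theorem 1(b). ∎

## 4 APPROXIMATING THE NML: EXPONENTIALLY MANY CLASSES

We now work along a sequence as in Theorem 2, far enough out that $m$ and $n$ are large. Auxiliary constants are fixed before taking the limit. For a product distribution, $\xi(p)=m\log r-H(p)$ is the sum of $\xi$ over its marginals.

### 4.1 THE LABELED REGRET

For fixed $\eta\in(0,\frac14]$, call $\mathbf h$ *balanced* if $|h_k-n|\le\eta n$ for all $k$. Then

$$\sum_{\mathbf h}M(\mathbf h)\le C^Kn^{(K-1)/2},\qquad\sum_{\mathbf h\text{ balanced}}M(\mathbf h)\ge(c\eta)^Kn^{(K-1)/2}.\tag{11}$$

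For the first bound, $\omega(f)\le\binom{2f}f4^{-f}$, which is the coefficient of $z^f$ in $(1-z)^{-1/2}$. So the sum is at most $\binom{N+K/2-1}N/\omega(N)$, and Stirling's formula applies. For the second, each term is at least $c^Kn^{-(K-1)/2}$. Choosing each partial sum $h_1+\dots+h_k$, $k<K$, within $\eta n/2$ of $kn$ gives at least $\lfloor\eta n\rfloor^{K-1}$ terms.

Put $\Lambda=n^{d/2}\Gamma_r^{Km}$. For fixed $\delta\in(0,1)$ put

$$\varphi(h)=\big(e^\delta\,\Gamma_r\,(h+\delta n)^{(r-1)/2}\big)^m.$$

By (2), $G_h\le\varphi(h)$ for all $h\ge0$. Since $\log\varphi$ is concave, $\prod_k\varphi(h_k)\le\varphi(n)^K$, so

$$\sum_{\mathbf h}M(\mathbf h)\prod_k\varphi(h_k)\le\Lambda\,e^{r\delta Km+o(Km)}.\tag{12}$$

The balanced terms of (1) sum to at least $\Lambda e^{-r\eta Km-o(Km)}$. Thus $\log R_T=\log\Lambda+o(Km)$. Also $\log K!=Km(\kappa+o(1))$. It remains to prove

$$\log R_L=\log(\Lambda/K!)-Km\Psi(\kappa)+o(Km).\tag{13}$$

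### 4.2 THE UPPER BOUND

When $\xi(p_k)$ is well below $\log K$, the component $p_k$ is spread too widely to stand out in the mixture. We show that such components can be rounded coarsely at almost no cost. The use of unbiased random rounding is in the spirit of Maurey's method (Pisier, 1981).

First replace every marginal probability $q$ by $(1-rn^{-2})q+n^{-2}$. This lowers any likelihood by a factor of at most $e^{2rKm/n}=e^{o(Km)}$. So we may restrict to components whose marginal probabilities are all at least $n^{-2}$.

Put $\gamma=\delta^2/(18r)$ and $\tau=Kr^{-m}e^{-\delta m}$. Call $p$ *diffuse* if $\xi(p)<\log K-3\delta m$. Call a component *light* if $w_k\le e^{\gamma m}/K$. At most $Ke^{-\gamma m}$ components are not light.

**Rounding.** Let $W$ be a large constant. Define a grid by

$$t_0=n^{-2},\qquad t_{j+1}=t_j+\min\big(\gamma t_j,\ W\sqrt{t_j/n}\big).$$

There are $O(\log n)$ steps of the first kind, and each step of the second kind raises $\sqrt{t_j}$ by at least $W/(3\sqrt n)$. So $[0,1]$ contains at most $4\sqrt n/W$ grid points.

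In each marginal of a diffuse $p$, round all coordinates except a largest one to adjacent grid points, independently and without bias. Let the largest absorb the difference. It is at least $1/r$ and moves by at most $rW/\sqrt n$. Thus every coordinate $q$ becomes a random $q'$ with

$$Eq'=q,\qquad|q'-q|\le\gamma q,\qquad(q'-q)^2\le r^3W^2q/n.$$

The rounded product $p'$ takes values in a fixed set of size at most $\big(r(4\sqrt n/W)^{r-1}\big)^m$.

Write $p^{-i}(x)$ for $p(x)$ with the factor of attribute $i$ omitted. The ratios $p'/p$ and $p'^{-i}/p^{-i}$ lie in $[e^{-2\gamma m},e^{\gamma m}]$. For $0\le v_i\le\gamma^2$ we have $\prod_i(1+v_i)-1\le e^{\gamma m}\sum_iv_i$. Applying this to the relative variances of the $m$ factors gives

$$Ep'(x)=p(x),\qquad\operatorname{Var}p'(x)\le e^{\gamma m}\frac{r^3W^2}n\,p(x)\sum_ip^{-i}(x).\tag{14}$$

Define

$$\mathcal E_{p'}(x)=\sum_ip'^{-i}(x)\,1\{p'^{-i}(x)>e^{-2\gamma m}\tau\}.$$

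Under $p$, the variable $-\log p^{-i}(x)$ is a sum of independent nonnegative terms $X_j$ with $EX_j^2\le r$. Its mean exceeds $\log(1/\tau)+2\delta m-\log r$. Such a sum falls $t$ below its mean with probability at most $\exp(-t^2/(2\sum_jEX_j^2))$ (Maurer, 2003). Taking $t=\delta m$, the event $p^{-i}(x)>e^{-3\gamma m}\tau$ has probability at most $e^{-9\gamma m}$. Therefore

$$\sum_x\mathcal E_{p'}(x)\le mr\,e^{-8\gamma m}.\tag{15}$$

**The cost of rounding.** Let $P=\sum_kw_kp_k$, and let $\mathcal D$ index its light diffuse components. Round these independently to get $P'$. Split each $p_k^{-i}(x)$ in (14) according to whether it exceeds $\tau$, and use $\sum_kw_kp_k/P=1$. For every outcome of the rounding, this gives the pointwise bound

$$\frac{\operatorname{Var}P'}P\le e^{2\gamma m}\frac{r^3W^2}N\Big(m\tau+e^{2\gamma m}\sum_{k\in\mathcal D}\mathcal E_{p_k'}\Big).$$

Hence the nonrandom function $\mathcal E_0=e^{2\gamma m}\operatorname{Var}(P')/P$ is at most

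$$\mathcal E=\frac{e^{7\gamma m}}N\Big(\tau+\sum_{k\in\mathcal D}\mathcal E_{p'_k}\Big).$$

By (15), $\sum_x\mathcal E(x)\le1/n$. The function $\mathcal E$ depends only on the multiset of rounded components.

At a fixed $x$ put $Z=P'/P$ and $u=\mathcal E_0/P$. Then $EZ=1$, $Z\ge e^{-2\gamma m}$ and $u=e^{2\gamma m}\operatorname{Var}Z$. So

$$E\frac1{Z+u}=\frac1{1+u}+E\frac{(Z-1)^2}{(1+u)^2(Z+u)}\le\frac1{1+u}+\frac u{(1+u)^2}\le1.$$

By Jensen's inequality, $E\log(P'+\mathcal E_0)\ge\log P$. Summing over the rows shows that, for every $\mathbf x$, some outcome of the rounding satisfies

$$\prod_jP(x_j)\le\prod_j\big(P'(x_j)+\mathcal E(x_j)\big).\tag{16}$$

**Counting.** Put $\zeta=e^{-\Psi(\kappa)}/r$ and $V=e^{-m\Psi(\kappa-5\delta)}$, so that $K\zeta^m\le V$. Triangulate the simplex into closed cells $S$ with $J(S)\le\zeta$, on each of which $\xi$ varies by at most $\delta$. By (2) and Lemma 1(a), as $h\to\infty$,

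$$\sum_{y\in[r]^h}\max_{q\in S}q(y)=R^1_{r,h}\,E\,e^{-h\min_{q\in S}D(f/h\|q)}\le(J(S)+o(1))\,\Gamma_rh^{(r-1)/2}.$$

A *box* $a$ is a product of $m$ cells, viewed as a set of product distributions. Give it the weight $v_a=J^m(a)\le\zeta^m$. Since $n$ is large, its regret is at most $v_a\varphi(h)$ for every sample size $h\ge0$. By Chernoff's bound, the boxes containing a non-diffuse distribution have total weight at most $V$.

Give each singleton $\{p'\}$ the weight $1/\varphi(0)$, so that the same regret bound holds for it. For large $W$, independent of $m$ and $n$, the singletons have total weight at most $\zeta^m$.

Call boxes and singletons *pieces*. Fix a multiset of $K$ pieces, and consider the mixtures with one component from each. Maximizing separately for each labeling, as Ordentlich and Cover (1998) do for mixture weights, bounds their regret by $\prod_kv_{a_k}$ times (12). Adding $\mathcal E$ as in (16) costs a factor of at most $(1+1/n)^N\le e^K$. To see this, expand the product over the rows and use that a regret is nondecreasing in the sample size.

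It remains to sum $\prod_kv_{a_k}$ over the multisets. The pieces available to light components have total weight at most $V+\zeta^m$. For multisets of $j\le K$ such pieces, $j!$ times the sum equals a sum over sequences, each weighted also by the product of the factorials of its multiplicities. Appending one piece multiplies this sum by at most $V+\zeta^m+(K-1)\zeta^m\le2V$. So the multiset sum is at most $(2V)^j/j!$.

The components that are not light may use any boxes, and all boxes together have weight $1$. The full sum is therefore at most

$$\sum_{0\le t\le Ke^{-\gamma m}}\frac{(2V)^{K-t}}{(K-t)!}\le\frac{V^K}{K!}\,e^{o(Km)}.$$

We have shown that

$$\log R_L\le\log(\Lambda/K!)-Km\Psi(\kappa-5\delta)+r\delta Km+o(Km).$$

Letting $\delta\to0$ gives the upper bound in (13).

### 4.3 THE LOWER BOUND

We treat the components as the words of a channel code, constructed by random coding with expurgation (Gallager, 1968). We also need the unlabeled data to determine the codebook up to order.

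**Cells and words.** Fix $\kappa'$ with $\max(\kappa,I_r)<\kappa'<\log r$. Choose $s>0$ so that the law $J_s\propto e^{s\xi}J$ has $E_{J_s}\xi=\kappa'$. This law is symmetric in the $r$ values, and $D(J_s\|J)=\Psi(\kappa')$. Take $0<\gamma<(\kappa'-\kappa)/8$ so small that

$$\sup_tE_{J_s}\,e^{-(q(1)-t)^2/\gamma}<e^{-36}r^{-2}.\tag{17}$$

Choose finitely many disjoint compact convex cells $S$ of positive measure in the open simplex, with points $q_S\in S$. Let $\mu(S)$ be the probability distribution proportional to $J_s(S)$. If the cells are small enough and carry nearly all the mass, then:

- $|\log(q(v)/q_S(v))|\le\gamma$ and $|\xi(q)-\xi(q_S)|\le\gamma$ for all $q\in S$ and all $v$;
- $|E_\mu\xi(q_S)-\kappa'|<\gamma$ and $E_\mu\log(\mu(S)/J(S))<\Psi(\kappa')+\gamma$;
- $E_\mu q_S(v)\le e^\gamma/r$ for all $v$, and (17) holds for $q_S$ under $\mu$.

Constants may now depend on the cells. A *word* $a$ is a sequence of $m$ cells, which we identify with the corresponding box. Put $p_a=\prod_iq_{a_i}$. Call $a$ *admissible* if

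$$|\xi(p_a)-\kappa'm|\le\gamma m,\qquad J^m(a)\ge e^{-m(\Psi(\kappa')+\gamma)}\mu^m(a).$$

By the law of large numbers, a word drawn from $\mu^m$ is admissible with probability $1-o(1)$.

Measure the distance between product distributions by the Euclidean distance between their $m$ probabilities of the value $1$. Pinsker's inequality gives $D(p\|p')\ge2\operatorname{dist}(p,p')^2$. The distance between words $a,b$ is that between $p_a$ and $p_b$. Call them *near* if it is at most $3\sqrt{\gamma m}$. By (17) and Markov's inequality, a random word is within $6\sqrt{\gamma m}$ of a given word with probability at most $r^{-2m}$.

**Decoding sets.** Put

$$A(a)=\{x:r^mp_a(x)\ge e^{(\kappa'-4\gamma)m}\},$$

so that $|A(a)|\le r^me^{-(\kappa'-4\gamma)m}$. Let $b$ be admissible and $p\in b$. Then $|\xi(p)-\kappa'm|\le2\gamma m$ and $D(p\|p_b)\le\gamma m$. Moreover,

$$E_p\log(r^mp_a(x))=\xi(p)-D(p\|p_a).$$

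For $a=b$ this is at least $(\kappa'-3\gamma)m$. If $a$ is not near $b$, then $\operatorname{dist}(p,p_a)\ge2\sqrt{\gamma m}$, so it is at most $(\kappa'-6\gamma)m$.

The summands of $\log(r^mp_a(x))$ are bounded. By Hoeffding's inequality there is $c\in(0,\gamma]$ such that, under every variant of $p$, the event $x\notin A(b)$ has probability at most $e^{-cm}$. The same bound holds for the event $x\in A(a)$ when $a$ is not near $b$.

For admissible $a,b$ that are not near, let $\epsilon(a,b)\le e^{-cm}$ be the supremum of the latter probability over $p\in b$ and its variants. For all other pairs put $\epsilon(a,b)=0$. Every such variant is at most $Ce^{\gamma m}p_b$ pointwise. Hence, for $b\sim\mu^m$,

$$E\,\epsilon(a,b)\le Ce^{2\gamma m}r^{-m}|A(a)|\le Ce^{-(\kappa'-6\gamma)m}\le\frac{e^{-cm}}{2K}.\tag{18}$$

**Good codebooks.** Call $\mathbf a=(a_1,\dots,a_K)$ *good* if its words are admissible, their pairwise distances exceed $6\sqrt{\gamma m}$, and

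$$\max_a\sum_l\epsilon(a,a_l)\le m^2e^{-cm},\qquad\max_l\sum_k\epsilon(a_k,a_l)\le4m^2e^{-cm}.\tag{19}$$

The first maximum is over all words. Every word is near at most one word of a good codebook.

Draw $2K$ independent words $b_l$ from $\mu^m$. For fixed $a$, the sum $\sum_le^{cm}\epsilon(a,b_l)$ has independent terms in $[0,1]$, and mean at most $1$ by (18). By Chernoff's bound it exceeds $m^2$ with probability at most $e^{2-m^2}$. There are $e^{O(m)}$ words, so the first condition in (19) holds for the whole sample with probability $1-o(1)$. By averaging, at most $K/2$ indices $l$ then violate the second.

By Markov's inequality, with probability $1-o(1)$ at most $K/2$ of the words are inadmissible or within $6\sqrt{\gamma m}$ of another. So, with probability at least $\frac12$, some subsequence of length $K$ is good. There are at most $4^K$ subsequences, so $K$ random words are good with probability at least $4^{-K}/2$. By admissibility,

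$$\sum_{\mathbf a\text{ good}}J^{Km}(\mathbf a)\ge\tfrac12\,4^{-K}e^{-Km(\Psi(\kappa')+\gamma)}.\tag{20}$$

**Data from a good codebook.** Choose $0<\eta\le\min(\gamma,\frac14)$ so that distinct cells are more than $4\eta$ apart in total variation. For good $\mathbf a$, let $\mathcal F_{\mathbf a}$ be the set of tables of total $N$ with balanced class sizes and with $p_k\in a_k$ for all $k$. This set is compact and convex. By (2), Lemma 1(a) and (11),

$$\sum_{(\mathbf x,\mathbf c):\,F\in\mathcal F_{\mathbf a}}\hat P(\mathbf x,\mathbf c)\ge\Lambda\,J^{Km}(\mathbf a)\,e^{-r\eta Km-o(Km)}.\tag{21}$$

Fix $\mathbf c$ and an integer table $F\in\mathcal F_{\mathbf a}$ with the same class sizes. Let $\mathbf x$ be uniform among the corresponding matrices. Lemma 2 applies with $A_k=A(a_k)$ and $\epsilon=5m^2e^{-cm}$. All entries of the tables in $\mathcal F_{\mathbf a}$ are at least a constant times $n$. So (4) gives $E\Delta=O(Km\epsilon)$, and $\Delta\le K$ with probability $1-o(1)$.

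Call $(\mathbf x,\mathbf c)$ *clean for $\mathbf a$* if its table lies in $\mathcal F_{\mathbf a}$, if $\Delta\le K$, and if:

1. for each $k$, fewer than $\eta n$ rows of class $k$ lie outside $A(a_k)$;
2. for each admissible $a$, fewer than $\eta n$ rows in $A(a)$ come from classes whose word is not near $a$.

These conditions concern $e^{O(m)}$ counts. Each count $Z$ is a sum of row indicators with $EZ\le2n\epsilon$. Each column of a class is sampled without replacement. So, for fixed $t$, the joint law of $t$ distinct rows is at most $(1-2t/n)^{-tm}=e^{o(m)}$ times the product of their laws. The $t$-th factorial moment gives

$$\Pr(Z\ge\eta n)\le e^{o(m)}\Big(\frac{2n\epsilon}{\eta n-t}\Big)^t\le e^{-ctm+o(m)}.$$

For a large constant $t$, a union bound shows that the pair is clean with probability $1-o(1)$, uniformly in $\mathbf a$, $\mathbf c$ and $F$. Thus the clean pairs carry at least half of the sum in (21).

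**The data determine the codebook.** Suppose that $(\mathbf x,\mathbf c)$ is clean for $\mathbf a$ and $(\mathbf x,\mathbf c')$ is clean for $\mathbf a'$. By condition 1, at least $(1-2\eta)n$ rows of class $k$ of $\mathbf c'$ lie in $A(a_k')$. By condition 2 for $\mathbf c$, at least $(1-3\eta)n$ of these belong to a single class $l$ of $\mathbf c$.

Both classes have at most $(1+\eta)n$ rows. Their empirical distributions are therefore within $4\eta$ in total variation in every attribute, which forces $a'_k=a_l$. Since the words of $\mathbf a'$ are distinct, $\mathbf a'$ is a permutation of $\mathbf a$.

So each $\mathbf x$ has a clean labeling for at most $K!$ codebooks. For each of them, the estimate $\tilde F$ does not depend on $\mathbf c$, and

$$\sum_{\mathbf c\text{ clean}}\hat P(\mathbf x,\mathbf c)\le e^K\sum_{\mathbf c}P_{\theta(\tilde F)}(\mathbf x,\mathbf c)\le e^K\hat P(\mathbf x).$$

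Summing over $\mathbf x$ and $\mathbf a$, and using (20) and (21), we get

$$K!\,R_L\ge\Lambda\exp\big(-Km(\Psi(\kappa')+\gamma+r\eta)-o(Km)\big).$$

Let $\gamma\to0$, and then let $\kappa'\downarrow\max(\kappa,I_r)$, so that $\Psi(\kappa')\to\Psi(\kappa)$. This proves (13) and Theorem 2. ∎

## 5 CONCLUSION AND FUTURE WORK

When the alphabets are bounded and the number of attributes is a sufficiently large multiple of $\log(2K)$, hiding the class variable lowers the log-regret by $\log K!$, up to an exponentially small error, for every $N\ge K$. In this range, the algorithms and approximations developed for (1) also evaluate the regret of the mixture. Under the assumptions of Theorem 2, the same correction is accurate per parameter up to $e^{I_rm}$ classes. Beyond that, it overstates the log-regret by $\Psi(\kappa)$ per class and attribute.

Several questions remain. We have not optimized the constants in Theorem 1, so it gives no numerical guarantee for small $m$, and the largest $K$ for which the total error vanishes is unknown. The algorithm finds a nearly maximal likelihood on most data under the NML distribution, with no guarantee on the remaining data. Theorem 2 does not cover bounded $N/K$ or $\kappa=\log r$. Finally, it would be useful to extend Lemma 2 to networks with several latent variables.
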